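\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\Ra}{R_{\mathrm{alloc}}}
\newcommand{\Rs}{R_{\mathrm{sep}}}
\newcommand{\D}{\mathbf{D}}

\title{Treating the Levels of Commonness Separately Can Be Suboptimal in Coded Caching of Correlated Contents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The worst-case delivery rate of coded caching is studied in the model of Yang and G\"und\"uz, where every set of $l$ files shares a subfile whose size depends only on its \textit{level of commonness} $l$. Their scheme uses one code per level and optimizes the division of the cache among these codes. This architecture is shown to be suboptimal in general, whichever codes, linear or not, are used for the individual levels. First, for three users and $N\ge7$ files made of subfiles of levels $1$ and $N-1$, the optimal rate is determined for every cache size. When both levels are present, it is strictly below the best allocation between optimal single-level codes on an interval of cache sizes. Then, for every number of users $K\ge180$, a two-level library of $K-3$ files and a cache size are constructed for which mixing the levels in the caches beats every code that keeps them apart, even one that divides the link among the levels differently for each demand. The savings are small: about $4\%$ of the rate in a three-user instance, and far less in the second construction. They show, however, that the multi-level problem does not reduce to single-level problems.
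\end{abstract}

\section{Introduction}

In \textit{coded caching} \cite{MAN}, a server fills the caches of its users before their requests are known, and later serves all the requests with one broadcast. Each transmitted symbol can then be useful to several users. When the files in the library overlap, there is a further saving, since a part that is common to several files has to be stored and sent only once.

Yang and G\"und\"uz \cite{YG} model such overlaps by assigning an independent subfile to every subset of the files, and call the size of the subset the \textit{level of commonness} of the subfile. They design a code for each level, add the worst-case rates of these codes, and minimize the sum over the allocation of the cache. Later work has improved the codes for a single level. Wan \textit{et al.} \cite{WTJC} give a lower bound for one level under uncoded placement. They attain it for distinct demands, for levels $1$, $2$, $N-1$ and $N$, and for small or large caches. For three files and two users, Hassanzadeh \textit{et al.} \cite{HTLE} also use one code per level, with coded placement for the subfiles common to two files.

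It is natural to expect that optimal single-level codes would complete the solution. The levels are independent and every user requests the same amount of data from any given level, so each level offers multicasting opportunities to all the users on its own. Related models point the same way. Memory sharing among popularity levels is optimal within a constant factor when every level is requested at every cache \cite{HKD}. For users who request one file from each of several independent libraries, Sahraei and Gastpar \cite{SG} prove that memory sharing is exactly optimal if the libraries have equally many files, and conjecture that it is always optimal.

In this paper, we show that this expectation is false for levels of commonness. We compare the optimal rate $R^*$ with two benchmarks. The first, $\Ra$, is the outcome of the cache allocation in \cite{YG} when each single-level code is replaced by an optimal one. The second, $\Rs$, is the best rate of any code that never mixes two levels. It may be smaller than $\Ra$, because the levels can have different worst-case demands. We prove that each inequality in $R^*\le\Rs\le\Ra$ can be strict. None of our lower bounds assumes uncoded placement or linearity.

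We first consider three users and $N\ge7$ files, with subfiles of size $a$ at level $1$ and size $b$ at level $N-1$. We determine $R^*$ for all cache sizes (Theorem~\ref{thm:exact}), and find that $\Ra-R^*=\min\{b/6,2a/3\}$ on an interval. The optimal code in this case still keeps the levels apart. We then show that $R^*<\Rs$ for a library with levels $N-2$ and $N-1$, whenever $K=N+3\ge180$ (Corollary~\ref{cor:main}). The optimal rate for level $N-2$ is not needed for this. It suffices to show that level $N-2$ can do less for users who request the same file than our code does for users with unique requests. A cache that mixes the two levels makes up the difference from level $N-1$, after the demands are known. These results do not settle the conjecture of \cite{SG}, where the requests in different libraries are chosen freely.

Several of our tools come from the literature on independent files. Storing linear combinations that are resolved with the help of the broadcast is due to Chen, Fan and Letaief \cite{CFL} and to Tian and Chen \cite{TC}. Storing symbols of a maximum distance separable code of each file appears, for example, in \cite{MT}. That repeated requests can be the bottleneck was observed by Tian \cite{Tian} and explored in \cite{SGZT}. Our lower bounds build on arguments from \cite{MAN,Tian,YMA}, as indicated where they are used.

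\textit{Notations:} We write $[j]=\{1,\ldots,j\}$. A set used as a subscript of a cache or a private subfile denotes a collection; for example, $Z_{[j]}=(Z_1,\ldots,Z_j)$.

\section{System Model}

For each nonempty $\mathcal S\subseteq[N]$, the server holds a subfile $\overline W_{\mathcal S}$ of $nF_{|\mathcal S|}$ bits, called an $l$-subfile if $|\mathcal S|=l$. The subfiles are independent and uniformly distributed. File $W_i$ consists of all $\overline W_{\mathcal S}$ with $i\in\mathcal S$. We measure all sizes in units of $n$ bits and ignore rounding. Dividing them by the file size $\sum_l\binom{N-1}{l-1}F_l$ gives the normalization of \cite{YG}.

A code for $K$ users consists of:
\begin{itemize}
\item \textbf{caches} $Z_1,\ldots,Z_K$, each a function of the library with at most $nM$ bits;
\item \textbf{a message} $X_\D$ for each demand $\D=(d_1,\ldots,d_K)\in[N]^K$, a function of the library with at most $nR$ bits;
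\item \textbf{decoders}, with which user $k$ estimates $W_{d_k}$ from $(\D,Z_k,X_\D)$.
\end{itemize}

\begin{Definition}
The pair $(M,R)$ is achievable if some sequence of codes has vanishing error probability, for every demand, as $n\to\infty$. The infimum of the rates achievable with cache size $M$ is $R^*(M)$.
\end{Definition}

Let $R_l^*$ be the same function for the library that contains only the $l$-subfiles. The best possible outcome of the cache allocation in \cite[Section IV-C]{YG} is
\begin{equation}\label{eq:alloc}
\Ra(M)\triangleq\min_{M_1+\cdots+M_N\le M}\ \sum_{l=1}^N R_l^*(M_l).
\end{equation}

\begin{Definition}
A code is level-separated if each $Z_k$ is a concatenation of strings $Z_{k,l}$ and each $X_\D$ is a concatenation of strings $X_{\D,l}$, $l\in[N]$, where $Z_{k,l}$ and $X_{\D,l}$ are arbitrary functions of the $l$-subfiles. The lengths of these strings may depend on $(k,l)$ and on $(\D,l)$, respectively, and the decoders are unrestricted. The infimum of the rates achievable by such codes is $\Rs(M)$.
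\end{Definition}

A concatenation of single-level codes is level-separated, so
\begin{equation}
R^*(M)\le\Rs(M)\le\Ra(M).
\end{equation}

Three kinds of subfiles will appear. We write $A_i$ for the $1$-subfile of $W_i$, $B_i$ for the $(N-1)$-subfile that is missing from $W_i$, and $E_{ij}$ for the $(N-2)$-subfile that is missing from $W_i$ and $W_j$.

\section{Sampled Caching and Shortened Delivery Scheme}\label{s:scheme}

This section presents the building block of both constructions. We work over a sufficiently large finite field and take one field symbol as the unit of size. The subfiles handled by the scheme are cut into $L$ \textit{strips}, with $T$ symbols in total. A strip of length $\nu$ is regarded as a polynomial of degree less than $\nu$. The users are assigned distinct field elements $x_1,\ldots,x_K$, and the other field elements are called \textit{spare}. The value of a strip at $x_k$ is user $k$'s \textit{sample} of that strip.

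\subsection{Placement Phase}
Let $M\le L$ be an integer. Each user multiplies the vector of its $L$ samples by an $M\times L$ Vandermonde matrix with distinct nodes, and stores the product. Any $M$ columns of this matrix are linearly independent. Hence a user who learns all but at most $M$ of its samples can compute the rest.

\subsection{Delivery Phase}
Each strip is either sent in full or \textit{shortened}. To shorten a strip of length $\nu$, the server sends its values at $\nu-1$ distinct points, each of which is either spare or assigned to a user who does not need the strip. If $x_k$ is among these points, we say that a sample of user $k$ is \textit{revealed}. A user who needs a shortened strip can interpolate it from the $\nu-1$ values and its own sample.

\begin{Example}
Let $K=3$ and $M=2$, and let the library consist of $B_1,\ldots,B_N$, each one strip of length $2$. For $\D=(1,2,3)$, the server sends $B_1(x_1)$, $B_2(x_2)$ and $B_3(x_3)$, and all the other strips in full. User $1$ now knows all its samples except $B_2(x_1)$ and $B_3(x_1)$. It obtains these from its cache and recovers $B_2$ and $B_3$. The other users do likewise, so $2N-3$ symbols suffice.
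\end{Example}

\subsection{Achievable Rate}

\begin{Lemma}\label{lem:scheme}
Let $e\ge0$ be an integer, and assume that $M+e\le L$ or $M=L$. Suppose that, for a demand $\D$, at most $M+e$ strips can be shortened so that at least $e$ samples of every user are revealed. Then $\D$ can be served with $T-M-e$ symbols.
\end{Lemma}

\begin{proof}
If $M+e\le L$, shorten further strips at spare points until exactly $M+e$ are shortened. The message then has $T-M-e$ symbols. Each user learns from it all but at most $(M+e)-e=M$ of its samples. It computes the rest from its cache and interpolates the strips that it needs.

If $M=L$, each user knows all its samples. Shorten all the remaining strips at spare points. This gives $T-L$ symbols, of which each user already knows at least $e$. The server sends $T-L-e$ Vandermonde combinations of these symbols, from which each user recovers them all.
\end{proof}

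\section{Coded Caching and Delivery of Two Levels}

\subsection{Balancing the Demands of Three Users}\label{s:three}

Let $K=3$, $N\ge7$, $F_1=a\ge0$ and $F_{N-1}=b\ge0$, with all other levels empty. For $0\le\gamma\le b/2$, let $\rho_\gamma(M)$ be the piecewise linear function through the points
\begin{equation}\label{eq:points}
\begin{gathered}
(0,\ 3a+Nb),\quad (2\gamma,\ 3a+Nb-3\gamma),\quad \big(N(b-\gamma),\ 3a+(N-1)\gamma\big),\\
(Nb,\ 3a),\quad \big(Nb+\tfrac{Na}{3},\ a\big),\quad \big(Nb+\tfrac{2Na}{3},\ \tfrac a3\big),\quad (Nb+Na,\ 0).
\end{gathered}
\end{equation}
Its six segments, some of which may be degenerate, have slopes $-\frac32$, $-1$, $-\frac{N-1}N$, $-\frac6N$, $-\frac2N$ and $-\frac1N$.

When two users request the same file, one fewer private subfile has to be sent. We exploit this by using a code for level $N-1$ that favors distinct demands at the expense of repeated ones.

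\begin{Theorem}\label{thm:three}
For this system, let
\begin{equation}
\gamma^*\triangleq\min\Big\{\frac b2,\ \frac{2a+b}{3}\Big\}.
\end{equation}
Then $\Rs(M)\le\rho_{\gamma^*}(M)$ for $0\le M\le N(a+b)$.
\end{Theorem}

\begin{proof}
By memory sharing, it suffices to achieve the points \eqref{eq:points}. The first needs no caching. For the last four, every user stores all the $B_i$, and the scheme of \cite{MAN} is applied to the $A_i$. For the second and third points we use two codes for level $N-1$. Let $s$ be the number of distinct requested files.

\textit{Code I} has $b=4$, two strips of length $2$ in each $B_i$, and $M\in\{4,2N\}$. Lemma~\ref{lem:scheme} applies with $e=s-1$, as follows.
\begin{itemize}
\item If $s=3$, shorten both strips of $B_{d_k}$ at $x_k$, for $k=1,2,3$. This uses six strips.
\item If $s=2$, say $d_1=d_2$, shorten one strip of $B_{d_1}$ at $x_1$, the other at $x_2$, and one strip of $B_{d_3}$ at $x_3$.
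\item If $s=1$, no sample has to be revealed.
\end{itemize}
The cache size and the message length therefore add up to $4N-(s-1)$.

\textit{Code II} has $b=3$ and $M\in\{2,2N\}$, and the corresponding sum is $3N-1$ for every demand. For $M=2$, make each $B_i$ one strip. If $s\ge2$, shorten $B_i$ for each requested file $i$, revealing the samples of the at most two users who request $W_i$, and apply Lemma~\ref{lem:scheme} with $e=1$. If $s=1$, send the $3N-3$ requested symbols. For $M=2N$, use the scheme of \cite{MAN}: user $k$ stores all but the $k$th symbol of each $B_i$, and the server sends the sum of the three vectors of $N-1$ symbols that the users lack.

Now let $b'=\min\{b,4a\}$, so that $\gamma^*=b'/2+(b-b')/3$. Apply Code I, suitably scaled, to a part of size $b'$ of each $B_i$, and Code II to the rest. Send the requested $A_i$ uncoded. The cache size and the message length add up to
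\[
sa+Nb-\frac{(s-1)b'}4-\frac{b-b'}3 .
\]
Since $a\ge b'/4$, this is largest at $s=3$, where it equals $3a+Nb-\gamma^*$. Choosing the smaller cache in both codes gives $M=b'+2(b-b')/3=2\gamma^*$. Choosing the larger gives $M=Nb'/2+2N(b-b')/3=N(b-\gamma^*)$.
\end{proof}

\subsection{Coding Across Levels}\label{s:cross}

Now let $N\ge7$ and $K=N+3$, and let
\begin{equation}\label{eq:library}
F_{N-2}=3,\qquad F_{N-1}=2N(K+1),
\end{equation}
with all other levels empty. The library has total size $T=3\binom N2+NF_{N-1}$. We apply the scheme of Section~\ref{s:scheme} to both levels at once, so that the cached symbols combine samples from both. The number of samples that a user recovers from each level can then depend on the demand.

\begin{Theorem}\label{thm:cross}
For this system, let $M_0\triangleq2N(N-1)-\binom{N-3}2$. Then
\begin{equation}\label{eq:cross}
R^*(M_0)\le T-M_0-2N=T-\frac{1}{N-1}\left[NM_0+\binom{N-3}{2}\right].
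\end{equation}
\end{Theorem}

\begin{proof}
Set $e=2N$. Make each $E_{ij}$ one strip of length $3$, and cut each $B_i$ into $e$ strips of length $K+1$. Then
\[
M_0+e=Ne-\binom{N-3}2\le Ne+\binom N2=L .
\]
Consider a demand with $s$ distinct files. Call a file \textit{unique} if exactly one user requests it, and let $u$ be the number of unique files. The server shortens strips in two steps.
\begin{enumerate}
\item For each pair $i,j$ of unique files, it shortens $E_{ij}$, revealing the samples of the two users who request $W_i$ and $W_j$. Each user with a unique file has $u-1$ samples revealed in this step.
\item For each requested file $i$, it shortens $e-(u-1)$ strips of $B_i$ if $i$ is unique, and $e$ strips otherwise. In each of them it reveals the samples of all the users who request $W_i$, which is possible because the strips have length $K+1$.
\end{enumerate}
Every user now has exactly $e$ revealed samples. The number of shortened strips is
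\[
\binom u2+se-u(u-1)=se-\binom u2 .
\]
To apply Lemma~\ref{lem:scheme}, we need this to be at most $M_0+e$, that is,
\[
\binom{N-3}2-\binom u2\le(N-s)e .
\]
This is clear if $u\ge N-3$. Otherwise, the left side is at most $N(N-3-u)$. Counting users gives $N+3\ge u+2(s-u)$, so $N-3-u\le2(N-s)$, and the inequality follows.
\end{proof}

\begin{Remark}
This code mixes the levels only in the placement phase. Every transmitted symbol depends on a single subfile.
\end{Remark}

\section{Lower Bounds}

\subsection{Entropy Inequalities}

Fix a sequence of codes that achieves $(M,R)$. As in \cite{Tian,YMA}, average every joint entropy over all relabelings of the users and the files. Then divide by $n$ and pass to a subsequence along which all these quantities converge. The limit, again denoted by $H$, satisfies the Shannon inequalities and is invariant under relabeling. We refer to this invariance as \textit{symmetry}. We have $H(Z_k)\le M$ and $H(X_\D)\le R$, and Fano's inequality gives $H(W_{d_k}|Z_k,X_\D)=0$.

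We use two standard consequences of submodularity.
\begin{itemize}
\item \textit{Han's inequality} \cite{Han}: if the entropy given $V$ of a subcollection of $U_1,\ldots,U_m$ depends only on its size, then $H(U_1,\ldots,U_j|V)/j$ is nonincreasing in $j$.
\item \textit{Shearer's inequality} \cite{CGFS}: if each variable in a collection $\mathcal U$ belongs to at least $l$ of the subcollections $\mathcal U_i$, then $\sum_iH(\mathcal U_i|V)\ge lH(\mathcal U|V)$.
\end{itemize}

The next lemma says that, when one user is served some content, the others cannot avoid learning most of it. The case $m=3$ corresponds to Tian's bound $3M+3R\ge5$ for two independent files \cite{Tian}. For level-separated codes we will need a constant strictly below $1/3$, which five users provide.

\begin{Lemma}\label{lem:repeat}
Partition the subfiles into two collections $V$ and $C$. Let $Y_1,\ldots,Y_m$ be collections of messages such that $H(C|V,Z_i,Y_i)=0$ for every $i\in[m]$, and such that relabeling users $1,\ldots,m$ permutes the $Y_i$ in the same way. Then
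\[
H(C|V,Z_1,Y_m)\le
\begin{cases}
\frac13H(C)&\text{if }m=3,\\[2pt]
\frac7{22}H(C)&\text{if }m=5.
\end{cases}
\]
\end{Lemma}

\begin{proof}
Caches and messages are functions of $(V,C)$. Hence, for a collection $\mathcal U$ of them, $H(C|V,\mathcal U)=H(C)-H(\mathcal U|V)$, which is nonincreasing and supermodular in $\mathcal U$. Let $G(p,q)$ be its value when $\mathcal U$ consists of $p$ of the $Z_i$ and $q$ of the $Y_i$, with $p+q$ distinct indices in $[m]$. This is well defined by symmetry.

Adding both $Z_i$ and $Y_i$ for an unused index $i$ makes the conditional entropy zero. Supermodularity therefore gives
\begin{equation}\label{eq:pascal}
G(p+1,q)+G(p,q+1)\le G(p,q),\qquad p+q<m .
\end{equation}
Supermodularity also shows that $G$ is convex in each argument. The symmetric array $g_{pq}=\frac12(G(p,q)+G(q,p))$ inherits monotonicity, convexity and \eqref{eq:pascal}. We have $g_{00}=H(C)$, and we must bound $g_{11}$. For both values of $m$,
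\begin{equation}\label{eq:both}
2g_{10}\le g_{00},\qquad 2g_{11}\le g_{10}+g_{21},
\end{equation}
by \eqref{eq:pascal} at $(0,0)$ and by convexity, respectively.

For $m=3$, \eqref{eq:pascal} at $(1,1)$ gives $2g_{21}\le g_{11}$. With \eqref{eq:both}, this yields $4g_{11}\le g_{00}+g_{11}$.

For $m=5$, convexity gives $3g_{21}\le2g_{20}+g_{23}$. Monotonicity and \eqref{eq:pascal} at $(2,0)$ give $g_{23}=g_{32}\le g_{30}\le g_{20}-g_{21}$. Thus $4g_{21}\le3g_{20}$. Also, \eqref{eq:pascal} at $(1,0)$ gives $g_{20}\le g_{10}-g_{11}$. By \eqref{eq:both},
\[
8g_{11}\le4g_{10}+4g_{21}\le4g_{10}+3g_{20}\le7g_{10}-3g_{11},
\]
and so $22g_{11}\le14g_{10}\le7g_{00}$.
\end{proof}

\subsection{The Optimal Rate for Three Users}

\begin{Theorem}\label{thm:exact}
Let $K=3$, $N\ge7$, $F_1=a$ and $F_{N-1}=b$, with all other levels empty. For $0\le M\le N(a+b)$,
\[
R^*(M)=\Rs(M)=\rho_{\gamma^*}(M),\qquad \Ra(M)=\rho_{b/3}(M).
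\]
In particular, $\Ra(M)-R^*(M)=\min\{b/6,2a/3\}$ for $2\gamma^*\le M\le N(b-\gamma^*)$.
\end{Theorem}

\begin{proof}
We show that the line through each segment of $\rho_{\gamma^*}$ is a lower bound. Write $B=(B_1,\ldots,B_N)$, let $B^{(i)}$ be the part of $B$ contained in $W_i$, and let $z=H(Z_1|B)$. We abbreviate $X_{(d_1,d_2,d_3)}$ to $X_{d_1d_2d_3}$. The $A_i$ are independent, so Han's inequality gives, for disjoint $\mathcal I,\mathcal J\subset[N]$ with $\mathcal J\neq\emptyset$,
\begin{equation}\label{eq:star}
I(A_{\mathcal J};Z_{[j]}|B,A_{\mathcal I})\le\frac{|\mathcal J|}{N-|\mathcal I|}\,H(Z_{[j]}|B,A_{\mathcal I}).
\end{equation}

\textit{1) The private subfiles.} We first prove
\begin{align}
H(X_{123}|Z_1,B)&\ge3a-6z/N,\label{eq:p1}\\
H(X_{112}|Z_1,B)&\ge5a/3-2z/N,\label{eq:p2}\\
H(X_{111}|Z_1,B)&\ge a-z/N.\label{eq:p3}
\end{align}
These are conditional versions of bounds in \cite{YMA}. For $j\in[3]$, put
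\[
y_j=\tfrac1jI(A_j;Z_{[j]}|B,A_{[j-1]}),\qquad z_j=\tfrac1jH(Z_{[j]}|B,A_{[j-1]}).
\]
Then $y_j\le z_j/(N-j+1)$ by \eqref{eq:star}, and $z_{j+1}\le z_j-y_j$ for $j=1,2$ by Han's inequality. Hence
\[
y_1\le\frac zN,\qquad y_2\le\frac{z-y_1}{N-1},\qquad y_3\le\frac{z-y_1-y_2}{N-2}.
\]
Substitute these bounds for $y_3$, $y_2$ and $y_1$, in that order. The coefficient of the substituted variable is nonnegative each time, so
\[
y_1+2y_2+3y_3\le y_1+\frac{5(z-y_1)}{N-1}\le\frac{6z}N .
\]
Decoding $A_1,A_2,A_3$ in turn, and conditioning on one more cache at each step, gives
\[
H(X_{123}|Z_1,B)\ge\sum_{j=1}^3H(A_j|Z_{[j]},B,A_{[j-1]})=3a-(y_1+2y_2+3y_3).
\]
This proves \eqref{eq:p1}. Decoding only $A_1$ proves \eqref{eq:p3}.

For \eqref{eq:p2}, apply Lemma~\ref{lem:repeat} with $m=3$, $V=(B,A_1)$ and $C=(A_2,\ldots,A_N)$. Let $Y_i$ consist of the $N-1$ messages for which user $i$ requests a file other than $W_1$ and the other two users request $W_1$. The lemma and symmetry give
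\[
\tfrac23(N-1)a\le H(Z_1,Y_3|V)\le z-y_1+(N-1)H(X_{112}|Z_1,V).
\]
Therefore
\[
H(X_{112}|Z_1,B)=a-y_1+H(X_{112}|Z_1,V)\ge\frac{5a}3-y_1-\frac{z-y_1}{N-1}\ge\frac{5a}3-\frac{2z}N .
\]

\textit{2) The last four segments.} Let $d_1=1$ and $0\le\lambda\le(N-1)/N$. By decodability and Han's inequality,
\[
I(X_\D;B|Z_1)\ge H(B^{(1)}|Z_1)\ge\lambda H(B|Z_1).
\]
Moreover, $R\ge I(X_\D;B|Z_1)+H(X_\D|Z_1,B)$ and $M\ge Nb-H(B|Z_1)+z$. It follows that
\[
R+\lambda(M-Nb)\ge H(X_\D|Z_1,B)+\lambda z .
\]
Since $N\ge7$, we have $\frac6N\le\frac{N-1}N$. By \eqref{eq:p1}--\eqref{eq:p3}, a suitable choice of $\D$ makes the right side at least $3a$, $3a$, $5a/3$ and $a$ for $\lambda=\frac{N-1}N$, $\frac6N$, $\frac2N$ and $\frac1N$, respectively. These are the last four segments.

\textit{3) The first segment.} Let $X=X_{123}$. For $k\in[3]$,
\[
M\ge I(Z_k;B|X)+H(Z_k|X,B)\ge H(B^{(k)}|X)+H(Z_k|X,B).
\]
Every $B_i$ lies in at least two of $B^{(1)},B^{(2)},B^{(3)}$, and $H(Z_k|X,B)$ does not depend on $k$ by symmetry. Summing over $k$ and using Shearer's inequality gives
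\[
2R+3M\ge2H(X)+2H(B|X)+3H(Z_1|X,B)\ge2Nb+2H(X,Z_1|B).
\]
By \eqref{eq:p1}, $H(X,Z_1|B)\ge z+3a-6z/N\ge3a$. Thus $R+\frac32M\ge3a+Nb$.

\textit{4) The second segment.} We need one bound for each term in $\gamma^*$. The first starts like the two-user argument in \cite{MAN}. Both $(Z_1,X_{123})$ and $(Z_2,X_{415})$ determine $W_1$, and together they determine $V=(B,A_1,A_2,A_4)$. With $Z_3$, they also determine $A_3$ and $A_5$. Hence
\begin{align*}
2(M+R)&\ge H(W_1)+H(Z_1,Z_2,X_{123},X_{415})\\
&\ge H(W_1)+H(V)+H(Z_{[2]}|V)+H(A_3,A_5|Z_{[3]},V).
\end{align*}
By \eqref{eq:star} and Han's inequality,
\[
I(A_3,A_5;Z_{[3]}|V)\le\frac2{N-3}\cdot\frac32H(Z_{[2]}|V)\le H(Z_{[2]}|V).
\]
So $2(M+R)\ge H(W_1)+H(V)+2a=6a+(2N-1)b$, that is,
\begin{equation}\label{eq:half}
M+R\ge3a+Nb-b/2 .
\end{equation}

For the second bound, let $U=(Z_1,Z_2,X_{124},X_{113})$. Each of the pairs $(Z_1,X_{124})$, $(Z_1,X_{113})$ and $(Z_2,X_{113})$ determines $W_1$. Two applications of submodularity give
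\begin{align*}
3(M+R)-3H(W_1)&\ge H(Z_1,X_{124}|W_1)+H(Z_1,X_{113}|W_1)+H(Z_2,X_{113}|W_1)\\
&\ge H(Z_1|W_1)+H(X_{113}|W_1)+H(U|W_1).
\end{align*}
By symmetry, we may replace $Z_1$ by $Z_3$ in the first term of the last line. Since $(Z_3,X_{113})$ determines $W_3$, the first two terms add up to at least
\[
H(W_3|W_1)+H(Z_3|W_1,W_3)=a+b+H(Z_3|W_1,W_2).
\]
Since $U$ determines $W_2$, the third term equals $a+b+H(U|W_1,W_2)$. Finally, $(Z_3,U)$ determines $W_3$ and $W_4$, so $H(Z_3|W_1,W_2)+H(U|W_1,W_2)\ge2a$. Altogether, $3(M+R)\ge7a+(3N-1)b$, that is,
\begin{equation}\label{eq:third}
M+R\ge3a+Nb-(2a+b)/3 .
\end{equation}
Inequalities \eqref{eq:half} and \eqref{eq:third} give the second segment. With Theorem~\ref{thm:three}, we obtain $R^*=\Rs=\rho_{\gamma^*}$.

\textit{5) Allocation of the cache.} Setting $a=0$ in this result gives $R^*_{N-1}$, with $\gamma^*=b/3$. Setting $b=0$ gives $R_1^*$. Both functions are convex, and every segment of $R^*_{N-1}$ is at least as steep as every segment of $R_1^*$. The minimum in \eqref{eq:alloc} therefore fills level $N-1$ first, and equals $\rho_{b/3}$.
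\end{proof}

\begin{Remark}
The inequality $\Rs\le\Ra$ can be strict for every $K\ge3$. Take $N\ge\max\{7,K(K+1)/2\}$, $a=1$, $b=2$ and $M=N$, and make each $B_i$ one strip. Lemma~\ref{lem:scheme} applies with $e=1$ to distinct demands and with $e=0$ to all others. Sending the requested $A_i$ uncoded gives $\Rs(N)\le N+K-1$.

On the other hand, \cite[Eq.~(21)]{YMA} states that $R_1^*(M_1)\ge K-K(K+1)M_1/(2N)$ for $N\ge K(K+1)/2$ independent files of unit size. Thus $M_1+R_1^*(M_1)\ge K$. Applying \eqref{eq:third} to level $N-1$ and three of the users gives $M_{N-1}+R^*_{N-1}(M_{N-1})\ge2N-2/3$. Hence $\Ra(N)\ge N+K-2/3$.
\end{Remark}

\subsection{Level-Separated Codes}

\begin{Theorem}\label{thm:sep}
For $N\ge7$, $K=N+3$, the library \eqref{eq:library} and every $M\ge0$,
\begin{equation}\label{eq:sep}
\Rs(M)\ge T-\frac1{N-1}\left[NM+\frac{N(21N+24)}{44}\right].
\end{equation}
\end{Theorem}

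\begin{proof}
Take a sequence of level-separated codes, and include the strings $Z_{k,l}$ and $X_{\D,l}$ in the averaged entropy $H$. Write $W_{i,l}$ for the collection of $l$-subfiles of $W_i$. Since the levels are independent,
\[
H(W_{d_k,l}|Z_{k,l},X_{\D,l})=H(W_{d_k,l}|Z_k,X_\D)=0 .
\]
Each level thus carries a caching code of its own.

Fix the demand $\D=(1,1,1,1,2,3,\ldots,N)$. For $l\in\{N-2,N-1\}$, define
\[
T_l=\tbinom NlF_l,\qquad M_l=H(Z_{1,l}),\qquad R_l=H(X_{\D,l}),\qquad \delta_l=T_l-M_l-R_l .
\]
Then $M_{N-2}+M_{N-1}\le M$ and $R_{N-2}+R_{N-1}\le R$.

Every file is requested by some user, so $H(W_{i,l}|X_{\D,l})\le M_l$ for all $i$. Every $l$-subfile lies in $l$ files, so Shearer's inequality gives $l(T_l-R_l)\le NM_l$. Equivalently,
\begin{equation}\label{eq:shearer}
(N-1)\delta_{N-1}\le M_{N-1},\qquad (N-2)\delta_{N-2}\le2M_{N-2}.
\end{equation}

Next, apply Lemma~\ref{lem:repeat} with $m=5$ to the code for level $N-2$. Let $C=(E_{13},\ldots,E_{1N})$, which is the part of $W_{2,N-2}$ missing from $W_1$, and let $V=(W_{1,N-2},E_{12})$. For $i\in[5]$, let $Y_i$ be the level-$(N-2)$ message for the following demand: user $i$ requests $W_2$, the other four users in $[5]$ request $W_1$, and the remaining users request the same files as in $\D$. The assumptions of the lemma hold, and $Y_5=X_{\D,N-2}$. From $Y_5$ and its cache, user $1$ decodes $W_{1,N-2}$. Therefore
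\begin{equation}\label{eq:limit}
\begin{aligned}
\delta_{N-2}&\le H(V,C|Z_{1,N-2},Y_5)\le H(E_{12})+H(C|V,Z_{1,N-2},Y_5)\\
&\le3+\frac7{22}\cdot3(N-2)=\frac{21N+24}{22}.
\end{aligned}
\end{equation}

Combining \eqref{eq:shearer} and \eqref{eq:limit},
\begin{align*}
(N-1)(\delta_{N-1}+\delta_{N-2})&=(N-1)\delta_{N-1}+\frac{N-2}2\,\delta_{N-2}+\frac N2\,\delta_{N-2}\\
&\le M+\frac{N(21N+24)}{44}.
\end{align*}
Since $T-M-R\le\delta_{N-1}+\delta_{N-2}$, this proves \eqref{eq:sep}.
\end{proof}

\begin{Corollary}\label{cor:main}
Let $K\ge180$ and $N=K-3$. For the library \eqref{eq:library} and the cache size $M_0$ of Theorem~\ref{thm:cross},
\[
\Rs(M_0)-R^*(M_0)\ge\frac{N^2-178N+264}{44(N-1)}>0 .
\]
\end{Corollary}

\begin{proof}
Subtract \eqref{eq:cross} from \eqref{eq:sep}, using $22(N-3)(N-4)-N(21N+24)=N^2-178N+264$. This polynomial equals $87$ at $N=177$ and increases from there.
\end{proof}

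\begin{Remark}
The gap comes from the inequality $7/22<1/3$. For the demand used in the proof of Theorem~\ref{thm:sep}, a user with a unique request has about $N$ samples revealed at level $N-2$ by our code. This is a third of the size of the part of that level which the user does not need. The four users who request $W_1$ have none revealed there, and are compensated at level $N-1$. A separated code cannot compensate in this way. Its saving at level $N-2$ is set by these four users, for whom the fraction is at most $7/22+O(1/N)$.
\end{Remark}

\section{Numerical Results}

We first consider $K=3$, $N=7$, $a=1$ and $b=4$, so that each file has size $25$. Table~\ref{tab} compares Theorem~\ref{thm:exact} with three results of \cite{YG}: the uncoded scheme (CAUC), the rate formula for the coded scheme (CACC) with memory sharing and optimized allocation, and the cut-set bound. The optimal code saves $2$ units over uncoded caching, whereas no allocation between single-level codes saves more than $4/3$. At $M=14$, the optimal rate is $4.3\%$ below $\Ra$.

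\begin{table}[h]
\centering
\caption{Delivery rates for $K=3$, $N=7$, $F_1=1$ and $F_6=4$.}\label{tab}
\begin{tabular}{cccccc}
\toprule
$M$ & CAUC & CACC & $\Ra$ & $R^*$ & Cut-set bound\\
\midrule
$4$ & $27$ & $26.71$ & $25.67$ & $25$ & $11$\\
$14$ & $17$ & $16$ & $15.67$ & $15$ & $3$\\
\bottomrule
\end{tabular}
\end{table}

For the library \eqref{eq:library}, CAUC has rate $T-M_0$. Our code saves $2N$ units over it, while a level-separated code saves at most a fraction $87/88+O(1/N)$ of that amount. For $N=1000$, the two savings are $2000$ and at most $1981.3$. The gap has the largest order possible for this library: the argument for \eqref{eq:shearer}, applied to both levels together, shows that no code saves more than $2M_0/(N-2)=3N+O(1)$. It is nevertheless a tiny fraction of the delivery rate, since $T$ is of order $N^3$.

\section{Conclusions}

We have shown that optimal codes for the individual levels of commonness do not in general yield an optimal code for a correlated library. For three users and $N\ge7$ files with levels $1$ and $N-1$, we found the optimal worst-case rate, which improves on every allocation of the cache between single-level codes. For every $K\ge180$, we gave a two-level library and a cache size at which no level-separated code is optimal. We have not determined the optimal rate for this second library, nor tried to minimize the threshold $180$. The smallest number of users for which the levels must be mixed, and the largest possible ratio $\Rs/R^*$, remain open.

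\end{document}
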